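# Counting the Experts: Exact Ratios and a Lipschitz Law for Mixture Solvers of QoS Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Quality of Service Degradation (QoSD) problem, an attacker lengthens arcs at minimum cost until every critical pair is at distance at least $T$. Do et al. solve it with a mixture of neural experts and observe that more experts give cheaper attacks. We ask how many experts are needed when model size and training data are unlimited and the gate is perfect. We prove three results. (1) On a $D$-dimensional family of instances whose short paths have at most $r$ attackable arcs, $N$ continuous experts achieve the ratio $\min\{r,\lceil (D+1)/N\rceil\}^{\kappa}$. Here $\kappa=1$ for integer budgets, and $\kappa=1-1/p$ for real budgets with weights growing as $x^p$. This ratio is exactly optimal when the minimum is a prime power or $r>D$, and asymptotically optimal in general. (2) On networks with $m$ arcs and fixed $r$, improving on a single expert takes $\Theta(m)$ experts. (3) With $L$-Lipschitz experts, near-optimal attacks take $\exp(\Theta(m/L+\log m))$ experts. All the lower bounds are unconditional.

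## 1 Introduction

Let $G$ be a directed graph with $m$ arcs, and let $\mathcal K$ be a set of source–target pairs. A budget $x_e\ge 0$ gives arc $e$ the length $f_e(x_e)=w_e+a_e\psi(x_e)$, where $w_e>0$ and $a_e\ge0$. The function $\psi$ is continuous, nondecreasing and unbounded, with $\psi(0)=0$ and $\psi(1)=1$. Write $\mathrm{SP}_G$ for the resulting distance. The QoSD problem [1, 2] is

$$
\min\ \|\mathbf x\|_1\quad\text{subject to}\quad \mathrm{SP}_G(s,t;\mathbf x)\ge T\quad\text{for all }(s,t)\in\mathcal K .
$$

Budgets are integers in [1, 2] and real numbers in [3]. We treat both cases.

The Hephaestus framework of Do et al. [1] learns to map an instance to an attack. It trains a mixture of conditional decoders, adds experts where the mixture fits poorly, and then searches the latent space. Its authors report falling costs as the mixture grows from three to nine experts, and they argue for convergence as the number of experts tends to infinity. This suggests a quantitative question: **what is the best approximation ratio that $N$ experts can have?**

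One expert is limited for a simple reason. Take two arcs in series with quadratic weights. The best attack spends everything on the steeper arc. As the two slopes exchange places, a continuous expert must move its budget across, and on the way it splits the budget wastefully.

Three difficulties stand between this example and an answer. First, different experts can switch at different places, so a lower bound must catch all of them at one instance. Second, each constraint may involve only a few arcs, while $N$ may be comparable to the size of the network. Third, a topological argument produces one bad instance and says nothing about random ones.

Our contributions are as follows.

- We determine the trade-off between the ratio, the number of experts and the dimension of the instance family (Theorem 1).
- We show that a number of experts linear in the network size can be no better than one, even after a small repair of the output (Theorem 2).
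- We determine the number of Lipschitz experts needed, up to constants in the exponent. The exponential lower bound holds on random instances and extends to latent search (Theorem 3 and Corollary 4).

## 2 Related Work

**QoS Degradation.** Nguyen and Thai [2] introduced the problem and obtained the ratio $O(h\ln|V(G)|+\ln T)$, where $h=\lceil T/w_{\min}\rceil$. Lee [4] proved hardness of length-bounded cut, a special case, by reduction from Unique Games. These results concern running time. We know of no earlier bound on the number of experts needed for QoSD.

**Continuous Solvers.** Meulemans et al. [5] define the topological stability ratio, essentially our case $N=1$, and study it for moving spanning trees. Smale [6] used the Schwarz genus to count the branches needed for root finding. Tang and Hauser [7] use mixtures to handle discontinuous optimal controls. Dym et al. [8] prove that continuous canonicalization is often impossible and bound the size of weighted frames. Simplex-covering arguments like that of Appendix A.2 appear in list replicability [9]. Theorem 1 adds the exact dependence of an approximation ratio on the number of branches. Our use of a hidden symmetry is in the spirit of Vondrák's symmetry gap [10].

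**Stable Solvers.** Fleming and Yoshida [11] prove polynomial lower bounds on the sensitivity of approximation algorithms, including for vertex cover. The overlap gap method [12, 13] rules out stable algorithms when good solutions are clustered. Theorem 3 uses that principle, together with the clustering of near-codewords of expander codes [14, 15]. The additional step is to apply isoperimetry to one of exponentially many symmetric pieces of the success set. This gives the exponent $m/L$, which we show is optimal.

## 3 Mixtures of Continuous Experts

**Families.** Fix $G$ and $\mathcal K$. A *condition* is a triple $\mathbf c=(\mathbf w,\mathbf a,T)$, with optimum $\mathsf{OPT}(\mathbf c)$. An arc with $a_e=0$ is *protected*; we impose no other box constraints. A *family* is a compact set of feasible conditions. Its *dimension* is its covering dimension, which is at most the number of parameters that vary.

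A *short path* is a simple path that joins a pair of $\mathcal K$ and has length less than $T$ at $\mathbf x=0$. The *rank* of a family is the largest number of unprotected arcs on a short path. It is at most the largest value of $h$ in the family.

**Regimes.** We attach an exponent $\kappa$ to each of three regimes:

- integer budgets with any $\psi$: $\kappa=1$;
- real budgets with $\psi(x)=x^p$, $p>1$: $\kappa=1-1/p$;
- real budgets with concave $\psi$: $\kappa=0$.

**Experts.** An *expert* is a continuous map from the family to $\mathbb R_{\ge0}^m$. With integer budgets its output is rounded to the nearest integer, halves upward. A budget vector is *$\varepsilon$-feasible* if it puts every pair at distance at least $T-\varepsilon$. The guarantee in [1] has a similar tolerance.

The *$N$-expert ratio* of a family is the infimum of all $\alpha\ge1$ with the following property. For every $\varepsilon>0$ there are $N$ experts such that, at each $\mathbf c$, some output is $\varepsilon$-feasible and costs at most $\alpha\,\mathsf{OPT}(\mathbf c)$. Thus the gate always picks the best expert and need not be continuous. Let $\rho(N,D,r)$ be the supremum of this ratio over all networks and all families of dimension at most $D$ and rank at most $r$.

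### 3.1 Blend: The Exact Ratio

**Theorem 1 (Mixture Ratio).** *Let $N,r\ge1$, $D\ge0$ and $s=\min\{r,\lceil (D+1)/N\rceil\}$. In every regime,*

$$\rho(N,D,r)\le s^{\kappa}.$$

*Equality holds if $r>D$ or if $s$ is a prime power. In general, $\rho(N,D,r)\ge P^\kappa$ for every prime power $P\le s$.* (Proof in Appendices A.1–A.3)

For $s\ge2$, the largest prime $P\le s$ exceeds $s/2$, and $P/s\to1$ as $s\to\infty$. So the formula is always correct within a factor $2^\kappa$, and it is asymptotically exact.

For the upper bound, we cover the family by regions on which a fixed attack is nearly optimal. The regions can be given $D+1$ colors so that those of one color are disjoint. Each expert receives a share of the colors and blends the corresponding attacks.

### 3.2 Balance: Linearly Many Experts

For the lower bound at small rank, we divide the attackable arcs into $P$ classes, any one of which carries a good attack. The condition determines the classes only up to a symmetry that permutes them. A Borsuk–Ulam theorem then gives a condition at which every expert treats all classes alike. The construction can be made sparse, which yields a bound in terms of network size.

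**Theorem 2 (Expert Count).** *Let $\kappa>0$, $r\ge2$ and $\varepsilon>0$. There is $\eta>0$ such that, for infinitely many $m$, some family of rank at most $r$ on $m$ arcs, in which only $\mathbf w$ varies, has the following property. For any $N\le\eta m$ experts, there is a condition $\mathbf c$ at which every $\eta$-feasible vector within $\ell_1$-distance $\eta m$ of an output, rounded or not, costs at least $(1-\varepsilon)r^\kappa\,\mathsf{OPT}(\mathbf c)$.* (Proof in Appendix A.3)

By Theorem 1, one expert has ratio at most $r^\kappa$ on this family, and $m+1$ experts have ratio $1$. The entire improvement therefore takes place at $N=\Theta(m)$.

### 3.3 Separate: Lipschitz Experts and Latent Search

The experts of Theorem 1 may be very steep. We now bound their Lipschitz constant, using the Euclidean norm on inputs and outputs.

Call a family *$B$-bounded* if all degrees are at most $B$, the threshold $T\le B$ and slopes $\mathbf a\in\{0,1\}^m$ are fixed, and $\mathbf w\in[1,B]^m$. An unrounded output $\mathbf y$ *$\varepsilon$-solves* $\mathbf c$ if some $\varepsilon$-feasible budget vector $\mathbf x$ satisfies

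$$\|\mathbf x\|_1\le \mathsf{OPT}(\mathbf c)+\varepsilon m,\qquad \|\mathbf x-\mathbf y\|_1\le\varepsilon m .$$

Let $N(m,L)$ be the least $N$ such that every $B$-bounded family with at most $m$ arcs has $N$ experts, each $L$-Lipschitz, that between them $\varepsilon$-solve all its conditions.

**Theorem 3 (Lipschitz Law).** *Let $\kappa>0$. Fix a sufficiently large $B$ and a sufficiently small $\varepsilon>0$. For all large $m$ and all $L\ge1$,*

$$\log N(m,L)=\Theta\!\left(\frac mL+\log m\right).$$

*Moreover, there is $\eta>0$ such that, for infinitely many $m$, some $B$-bounded family on $m$ arcs carries a random condition that every $L$-Lipschitz expert $\varepsilon$-solves with probability at most $2e^{-\eta m/L}$.* (Proof in Appendices A.4 and A.5)

**Corollary 4 (Latent Search).** *Let $\mathcal M_1(\mathbf z,\mathbf c),\dots,\mathcal M_N(\mathbf z,\mathbf c)$ be decoders that are $L$-Lipschitz in each argument, with $\mathbf z$ in a ball of radius $R$ in $\mathbb R^d$. The probability that some decoder, at some $\mathbf z$, $(\varepsilon/2)$-solves the random condition of Theorem 3 is at most*

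$$2N\max\Big\{1,\frac{6LR}{\varepsilon\sqrt m}\Big\}^{d}e^{-\eta m/L}.$$

(Proof in Appendix A.6)

## 4 Consequences for Mixture Solvers

**Edge Weight Functions.** The table gives the optimal ratio for the three types of weight function tested in [1], in the cases where Theorem 1 is exact.

| $\psi(x)$ | Integer budgets | Real budgets |
|---|---|---|
| $x$ | $s$ | $1$ |
| $x^2$ | $s$ | $\sqrt s$ |
| $\log_2(1+x)$ | $s$ | $1$ |

A mixture is thus needed either because budgets are integral or because weights are convex. With real budgets and concave weights, one expert suffices.

**Expert Addition.** Suppose short paths have five attackable arcs. Once the family has dimension $36$, nine experts have the same worst-case ratio as one. This ratio is $5$ for integer budgets and $\sqrt5$ for real budgets with quadratic weights.

**Sampling and Search.** Fix the random seed of a continuous encoder, policy and decoder that run for a fixed number of steps. The result is an expert in our sense, so $N$ may also count seeds. Corollary 4 allows an ideal latent search. If $N$, $L$ and $R$ are polynomial in $m$, constant success probability still requires $dL=\Omega(m/\log m)$.

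## 5 Conclusion

The worst-case value of a mixture is governed by the number of dimensions per expert, capped by the rank. When every weight may vary, a linear number of continuous experts is necessary and sufficient. A fixed bound on the Lipschitz constant makes this number exponential.

## 6 Discussion

**Limitations.** We have not determined $\rho(N,D,r)$ exactly in all cases where $r\le D$ and $s$ is not a prime power; the first such value is $s=6$. The exponential bound concerns near-optimal attacks only. The hard networks are constructed and use protected arcs, so they do not contradict the experiments in [1]. Our bounds cover a repair step such as PPS-I [1] only when it changes the output by a small multiple of $m$. An unrestricted repair could solve the problem by itself.

**Broader Impact.** A learned attacker can overestimate the cost of degrading a network, however long it is trained. Its output should not be read as a certificate of resilience.

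## References

1. N. Do, B. Ngo, Y. Kashuv, C. V. Pham, H. Tong, M. T. Thai. Hephaestus: Mixture generative modeling with energy guidance for large-scale QoS degradation. NeurIPS 2025.
2. L. N. Nguyen, M. T. Thai. Network resilience assessment via QoS degradation metrics: An algorithmic approach. *Proc. ACM Meas. Anal. Comput. Syst.* 3, 2019.
3. L. N. Nguyen, M. T. Thai. Length-bounded paths interdiction in continuous domain for network performance assessment. arXiv:2009.09955.
4. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. ICALP 2017.
5. W. Meulemans, B. Speckmann, K. Verbeek, J. Wulms. A framework for algorithm stability. arXiv:1704.08000.
6. S. Smale. On the topology of algorithms, I. *J. Complexity* 3, 1987.
7. G. Tang, K. Hauser. Discontinuity-sensitive optimal control learning by mixture of experts. ICRA 2019.
8. N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
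9. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
10. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.
11. N. Fleming, Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
12. D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS* 118, 2021.
13. B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS 2022.
14. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.
15. A. Anshu, N. Breuckmann, C. Nirkhe. NLTS Hamiltonians from good quantum codes. STOC 2023.
16. A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. *Math. Notes* 59, 1996.
17. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
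18. M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
19. P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
20. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

## A THEOREMS AND PROOFS

We use five known facts.

- **F1** (a standard form of Brouwer's theorem). A continuous self-map of a simplex that sends each face into itself is onto.
- **F2** [16]. Let an elementary abelian group act without fixed points on a $(D-1)$-connected finite cell complex $X$. Let it act orthogonally on $\mathbb R^q$, where $1\le q\le D$, fixing no nonzero vector. Then every continuous equivariant map $X\to\mathbb R^q$ has a zero.
- **F3** (unique-neighbor expansion of random sparse bipartite graphs; see [14]). There are constants $k\ge2$ and $\alpha>0$ such that, for all large even $n$, some matrix $H$ over $\mathbb F_2$ has $n$ columns, at most $n/2$ rows, no zero row, at most $k$ ones per row and column, and $|Hz|\ge|z|$ whenever $|z|\le\alpha n$. Here $|\cdot|$ is Hamming weight.
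- **F4** [17]. Let $\Phi$ be the standard normal distribution function. If a Borel set in $\mathbb R^n$ has standard Gaussian measure $\Phi(u)$, its open $t$-neighborhood has measure at least $\Phi(u+t)$.
- **F5** [18]. An $L$-Lipschitz map from a subset of one Euclidean space to another has an $L$-Lipschitz extension to the whole space.

### A.1 Upper Bound of Theorem 1

Fix $\varepsilon,\delta>0$ and put $s'=\lceil(D+1)/N\rceil$.

**Local solutions.** Distances are continuous in $(\mathbf c,\mathbf x)$, and budget vectors of bounded cost form a compact set. Hence the optimum is attained, and $\mathsf{OPT}$ is lower semicontinuous. Call a vector *good at $\mathbf c$* if it is $\varepsilon$-feasible and costs at most $(1+\delta)\mathsf{OPT}(\mathbf c)$. An optimal vector for one condition is then good throughout a neighborhood of that condition.

By the definition of covering dimension, there is a finite open cover $(U_i)$ in which each condition lies in at most $D+1$ sets, and a vector $\mathbf x^i$ is good on all of $U_i$. Let $(\lambda_i)$ be a subordinate partition of unity.

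**Colors.** We use a standard form of Ostrand's coloring [19]. For each nonempty index set $S$, put $\mathbf x^S=\mathbf x^{\min S}$ and

$$\mu_S=|S|\Big(\min_{i\in S}\lambda_i-\max_{i\notin S}\lambda_i\Big)_+ ,$$

where an empty maximum is $0$. If $\mu_S>0$, then $S$ indexes the $|S|$ largest values $\lambda_i$, and all of them are positive. So at each condition there is at most one such $S$ of each size, its size is at most $D+1$, and $\mathbf x^S$ is good. Summation by parts gives $\sum_S\mu_S=1$.

Split the sizes $1,\dots,D+1$ into $N$ groups of at most $s'$ sizes each. Let $\Lambda_j$ be the sum of $\mu_S$ over the sets whose size is in group $j$. Expert $j$ gives these sets the continuous weights $\nu_S=\mu_S/\max\{\Lambda_j,1/N\}$.

At each condition some $\Lambda_j$ is at least $1/N$. For that expert, the weights define a random good vector $\mathbf X$ with at most $s'$ values. We now define the outputs and check them for this expert.

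**Concave weights.** Output $\sum_S\nu_S\mathbf x^S=\mathbb E\mathbf X$. It is good by Jensen's inequality.

**Power weights.** Output $s^{\kappa}\sum_S\nu_S\mathbf x^S$, of cost at most $s^\kappa(1+\delta)\mathsf{OPT}$. Consider a short path that must be lengthened by $d>0$ to reach $T-\varepsilon$. Let $\mathbf u=(a_e^{1/p}X_e)$, indexed by its at most $r$ unprotected arcs. Then $\|\mathbf u\|_p^p\ge d$ always. Since $\mathbf u$ is nonnegative,

$$\|\mathbb E\mathbf u\|_p^p\ge d\sum_S\nu_S^p\ge (s')^{1-p}d,\qquad
\|\mathbb E\mathbf u\|_p^p\ge r^{1-p}\big(\mathbb E\|\mathbf u\|_1\big)^p\ge r^{1-p}d .$$

The output lengthens the path by $s^{p-1}\|\mathbb E\mathbf u\|_p^p\ge d$.

**Integer budgets.** Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1/(r+\delta)]$ and to $1$ on $[1/r,1]$. Output

$$y_e=\sum_{t\ge1}\chi\Big(\sum_{S:\,x^S_e\ge t}\nu_S\Big).$$

Its rounding $x_e$ lies between the two integers

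$$\#\{t\ge1:\Pr[X_e\ge t]\ge 1/r\}\quad\text{and}\quad \#\{t\ge1:\Pr[X_e\ge t]>1/(r+\delta)\}.$$

The lower estimate gives $\Pr[X_e>x_e]<1/r$. On the unprotected arcs of any short path, $\mathbf x$ therefore dominates some value of $\mathbf X$. So $\mathbf x$ is $\varepsilon$-feasible. The upper estimate gives both $x_e\le(r+\delta)\mathbb EX_e$ and $x_e\le\max X_e$. Hence $\|\mathbf x\|_1\le\min\{r+\delta,s'\}(1+\delta)\mathsf{OPT}$.

Letting $\delta\to0$ proves the bound in each regime. ∎

### A.2 Lower Bound of Theorem 1 for $r>D$

We may assume $\kappa>0$ and $s=\lceil(D+1)/N\rceil\ge2$. Take one path of $D+1$ arcs with $w_e=1$. Put $d=1/(D+1)$ and $T=D+1+d$, and let $\mathbf a$ range over the probability simplex. The optimum is $1$ for integer budgets and $(d/\max_e a_e)^{1/p}$ for real budgets.

Suppose $N$ experts achieve a ratio $\alpha<(1-\delta)s^\kappa$ with tolerance $\delta d$, where $0<\delta<1$. For an unrounded output $\mathbf y$, put $u_e=y_e$ in the integer regime and $u_e=a_ey_e^p$ in the real regime. Let $u_{(s)}$ be the $s$-th largest entry, and define

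$$\sigma_e=a_e\,(u_e-u_{(s)})_+ .$$

The vector $\sigma$ is continuous in $\mathbf a$ and has at most $s-1$ nonzero entries. We claim that it is nonzero whenever the expert succeeds.

In the integer regime, success means that fewer than $s$ entries round to a positive value, so $u_{(s)}<1/2$. Feasibility requires $u_e\ge1/2$ on some arc with $a_e>0$. This gives $\sigma_e>0$.

In the real regime, $U=\sum_e u_e\ge(1-\delta)d$. If $\sigma=0$, the $s$ largest entries have a common value $t>0$. Taking a weighted geometric mean,

$$\sum_eu_e^{1/p}\ge\max\{st^{1/p},\,t^{1/p-1}U\}\ge s^\kappa U^{1/p}.$$

The output then costs at least $(1-\delta)s^\kappa\mathsf{OPT}$, so the expert fails. This proves the claim.

Add the vectors $\sigma$ of all experts and normalize. The result is a continuous self-map of the simplex that sends each face into itself. Every point of its image has at most $N(s-1)\le D$ nonzero entries, contradicting F1. Let $\delta\to0$. ∎

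### A.3 Prime Powers in Theorem 1, and Theorem 2

**Lemma 5.** *For $r\ge2$ and $\delta\in(0,1)$ there is $\Delta$ such that, for all large $n$, some set $\mathcal H$ of $r$-tuples of distinct elements of $[n]$ has these properties.*

1. *Each element lies in at most $\Delta$ tuples.*
2. *$\mathcal H$ meets $U_1\times\dots\times U_r$ whenever all $|U_i|\ge\delta n$.*
3. *Draw an arc $v_i\to v_{i+1}$ for each tuple and each $i<r$. The only walk of at most $r-1$ arcs from the first to the last element of a tuple is the tuple itself.*

*Proof.* Sample $Cn$ independent uniform tuples from $[n]^r$, where $C=\lceil16r\delta^{-r}\rceil$. By the Chernoff bound, a given product in (2) contains fewer than $8rn$ samples with probability at most $e^{-2rn}$. There are at most $2^{rn}$ products. So with probability $1-o(1)$, each contains at least $8rn$ samples.

Consider the incidence multigraph of tuples and elements. The expected number of its cycles through $j$ tuples is at most $(Cr^2)^j$. Delete every tuple on such a cycle with $j\le r$. This removes $O(1)$ tuples in expectation, including those with repeated elements.

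It also ensures (3). A second walk would contain a simple path different from the tuple. Some segment of that path would join two distinct elements of the tuple through at most $r-1$ other tuples, closing such a cycle.

Also delete every tuple with an element that lies in more than $\Delta=C^2r^2$ samples. By Markov's inequality, this removes at most $Cn\cdot r\cdot Cr/\Delta=n$ tuples in expectation. With probability at least $1/2$, at most $4n$ tuples are deleted in all, and (2) survives. ∎

**The network.** Let $\Gamma$ be an elementary abelian group of order $P$. Choose distinct $b_1,\dots,b_r\in\Gamma$ and a set $\Theta\subseteq\Gamma$ that meets every translate of $\{b_1,\dots,b_r\}$. Let $1/\delta$ be a large integer. Take $\mathcal H$ from Lemma 5, with $g=\delta n$ an integer, and suppose

$$N(P-1)\le D\le g .$$

Create disjoint arcs $e(v,\gamma)$ for $v\in[n]$ and $\gamma\in\Gamma$, each with $w_e=a_e=1$. For each tuple $(v_1,\dots,v_r)$ and all $\gamma,\gamma'\in\Gamma$:

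- for each $i<r$, add a protected *link* from the head of $e(v_i,\gamma)$ to the tail of $e(v_{i+1},\gamma')$;
- add to $\mathcal K$ the pair formed by the tail of $e(v_1,\gamma)$ and the head of $e(v_r,\gamma')$.

Put $T=2r$. The network has bounded degree and $\Theta(n)$ arcs.

**The family.** Consider the polytope of all $\xi=(\xi_v)_{v\in[n]}$, where each $\xi_v$ is a probability distribution on $\Gamma$. Let $X$ be its $D$-skeleton. As a skeleton of a contractible complex, $X$ is $(D-1)$-connected. Call $v$ *pure* if $\xi_v$ is a point mass. At every point of $X$, at most $D\le g$ elements are not pure.

The group acts by translating all the distributions simultaneously. The action is free, because some element is always pure.

In the condition $\mathbf c(\xi)$, the link described above has weight $3-2A$, where

$$A=\max_{\theta\in\Gamma}\ \min\{\xi_{v_i}(\gamma-\theta-b_i),\ \xi_{v_{i+1}}(\gamma'-\theta-b_{i+1})\}.$$

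The map $\mathbf c$ is invariant under $\Gamma$ and piecewise affine. Its image therefore has dimension at most $D$.

**A cheap attack.** Let $\varphi(v)$ be a most likely value of $\xi_v$. Call $\gamma-\varphi(v)$ the *class* of $e(v,\gamma)$.

A short path has at most $r$ unprotected arcs. By Lemma 5(3), it follows the links of its own tuple. It thus has $2r-1$ arcs, and each of its links must have $A>1/2$. Its classes are consequently $\theta+b_1,\dots,\theta+b_r$ for a single $\theta$. Budget $1$ on all classes in $\Theta$ is feasible, so

$$\mathsf{OPT}(\mathbf c(\xi))\le|\Theta|\,n. \tag{1}$$

**Balancing the experts.** For an expert $M_j$ and $\theta\in\Gamma$, let $\tau_{j,\theta}(\xi)$ be the $3g$-th smallest of the $n$ numbers

$$\sum_{\gamma}\xi_v(\gamma-\theta)\,M_j(\mathbf c(\xi))_{e(v,\gamma)},\qquad v\in[n].$$

For pure $v$, this number is the output on the arc of class $\theta$ at $v$.

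The functions $\tau_{j,\theta}$ are continuous, and translating $\xi$ translates the index $\theta$. Subtract from each its average over $\theta$. This gives an equivariant map into a space of dimension $N(P-1)$ with no nonzero fixed vector. By F2, there is a point $\xi$ at which $\tau_{j,\theta}$ is independent of $\theta$ for every $j$.

Fix this $\xi$ and any expert, with common value $t$. In every class, at least $2g$ pure elements have output at most $t$, and at least $n-4g$ have output at least $t$. Rounding is monotone, so the same holds for the rounded output with $t$ rounded.

Let $\mathbf x$ be $\delta$-feasible and within $\ell_1$-distance $\delta g$ of either output. At most $g$ coordinates differ by more than $\delta$. So each class has at least $g$ pure elements with budget at most $t+\delta$, and at least $n-5g$ with budget at least $t-\delta$.

Apply Lemma 5(2) to the low-budget pure elements of the classes $b_1,\dots,b_r$. We obtain a short path of initial length $T-1$ whose unprotected arcs all have budget at most $t+\delta$. Feasibility forces $t+\delta\ge1$ for integer budgets and $r(t+\delta)^p\ge1-\delta$ for real budgets. In both cases $t-\delta\ge r^{\kappa-1}-3\delta$. Hence

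$$\|\mathbf x\|_1\ge Pn\,(1-5\delta)(r^{\kappa-1}-3\delta). \tag{2}$$

**Proof of Theorem 1.** Let $\kappa>0$, and let $P\le s$ be a prime power. Then $N(P-1)\le D$. Run the construction with rank $P$, with the $b_i$ listing all of $\Gamma$, and with $\Theta=\{0\}$. As $\delta\to0$, (1) and (2) give the ratio $P^\kappa$. ∎

**Proof of Theorem 2.** Choose a prime $P\ge r$ with $P/\lceil P/r\rceil\ge(1-\varepsilon/2)r$. Take $\Gamma=\mathbb Z_P$ and $b_i=i$. Let $\Theta$ consist of the $\lceil P/r\rceil$ multiples of $r$ in $\{0,\dots,P-1\}$. For small $\delta$, (1) and (2) give the ratio $(1-\varepsilon)r^\kappa$. Take $D=g$. Both the permitted number of experts $g/(P-1)$ and the permitted distance $\delta g$ are $\Omega(m)$. ∎

### A.4 Upper Bound of Theorem 3

Choose an integer $b\ge1$ with $\psi(b)\ge B$. Every optimal vector lies in $[0,b]^m$.

**Nearby conditions.** We claim that there is a constant $\beta>0$ with the following property. If $\|\mathbf w-\mathbf w'\|_2\le\beta\sqrt m$ and $\mathsf{OPT}(\mathbf w)\le\mathsf{OPT}(\mathbf w')$, then an optimal vector for $\mathbf w$ $\varepsilon$-solves $\mathbf w'$.

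Call an arc *bad* if its two weights differ by more than $\varepsilon/B$. There are at most $(\beta B/\varepsilon)^2m$ bad arcs. Raise to $b$ the budget of each unprotected arc that shares a path of fewer than $B$ arcs with a bad arc. Degrees are bounded, so this costs at most $\varepsilon m$ if $\beta$ is small.

A short path at $\mathbf w'$ has fewer than $B$ arcs. If none is bad, its attacked length is at least $T-\varepsilon$. Otherwise it contains an arc with budget $b$, since feasibility of $\mathbf w'$ guarantees an unprotected arc on it. This proves the claim.

**One random expert.** We use random ball carving, as in [20]. We may assume $L\le m$, since an $m$-Lipschitz expert serves for every larger $L$. Put

$$R_0=\frac{\beta\sqrt m}{4},\qquad \sigma=\frac{2b\sqrt m}{L},\qquad \zeta=\frac{\min\{R_0,\sigma\}}4 .$$

Take a $\zeta$-net $\mathcal N$ of the family. The volume bound gives $\log|\mathcal N|=O(m\log 2m)$. Attach each condition to a nearest net point.

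Draw a sequence of independent uniform centers from a cube containing the $(R_0+\sigma)$-neighborhood of the family. Each net point chooses the first center within distance $R_0+\sigma$. It is *kept* if that center is within distance $R_0$. This has probability

$$(1+\sigma/R_0)^{-m}\ge e^{-8bm/(\beta L)} .$$

Two kept points with different centers are more than $\sigma$ apart. Indeed, the earlier center is within $R_0$ of one point and farther than $R_0+\sigma$ from the other.

For each center, form a cluster from the conditions attached to its kept points. Each cluster has diameter at most $\beta\sqrt m$, and distinct clusters are at least $\sigma/2$ apart. On each cluster, output an optimal vector for a condition that minimizes $\mathsf{OPT}$ over the closure of the cluster. By the claim, this vector $\varepsilon$-solves the whole cluster.

Any two outputs differ by at most $b\sqrt m=L\sigma/2$, so the map is $L$-Lipschitz. Extend it by F5 and take positive parts.

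**The mixture.** Repeat the experiment $\lceil e^{8bm/(\beta L)}(1+\ln|\mathcal N|)\rceil$ times. With positive probability, every net point is kept at least once. Thus $\log N(m,L)=O(m/L+\log m)$. ∎

### A.5 Lower Bound of Theorem 3

The family of Appendix A.3 with $r=P=2$ and $D=g$ is $B$-bounded for a constant $B$. By (1) and (2), it requires $\Omega(m)$ experts when $\varepsilon$ is small. It remains to prove the probability bound. Both constructions exist with $\Theta(n)$ arcs for all large multiples $n$ of a constant, so together they give the lower bound for all large $m$.

Take $H$, $k$ and $\alpha$ from F3. Let $S_j$ be the support of row $j$, and let $\mathcal U=\ker H$, so that $|\mathcal U|\ge2^{n/2}$. Below, $C$ denotes constants that depend only on $k$ and the regime.

**The network.** Create arcs $\ell(v,0)$ and $\ell(v,1)$ for each $v\in[n]$. For each row $j$, pattern $\sigma\in\{0,1\}^{S_j}$ and $v\in S_j$, create arcs $e_{j\sigma v}$ and $\bar e_{j\sigma v}$. All these arcs are disjoint and have $w_e=a_e=1$. Form the following *chains*:

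- (a) $\ell(v,0),\ \ell(v,1)$;
- (b) $e_{j\sigma v},\ \bar e_{j\sigma v}$;
- (c) $\bar e_{j\sigma v},\ \ell(v,1-\sigma_v)$;
- (d) $(e_{j\sigma v})_{v\in S_j}$, in increasing order of $v$.

Join consecutive arcs of each chain by protected links of weight $1$. Give each chain a private source, joined to its first arc by a protected arc. Its target is the head of its last arc. The graph is acyclic, and each chain is the only path for its pair.

Put $T=2k+1$. By choosing the weight of the source arc in $[1,T]$, we can give a chain initial length $T-d$ for any *deficit* $d\in[0,1]$.

**The random condition.** Chains (a)–(c) have deficit $1$. Let $\omega$ be a standard Gaussian vector in $\mathbb R^n$, and put $\varphi_v=\mathbf 1[\omega_v<0]$. Fix a small $\delta>0$. Chain (d) has deficit

$$\min\Big\{1,\ \min_{v\in S_j}|\omega_v|/\delta\Big\}$$

if $\sigma$ and $\varphi|_{S_j}$ have different parities. Otherwise it has deficit $0$.

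The parity changes only where the displayed quantity vanishes. Hence $\omega\mapsto\mathbf w(\omega)$ is $(C/\delta)$-Lipschitz. Its image equals $\mathbf w([-\delta,\delta]^n)$, which is compact. For $u\in\mathcal U$, let $u\cdot\omega$ be $\omega$ with its signs flipped on the support of $u$. Then $\mathbf w(u\cdot\omega)=\mathbf w(\omega)$.

Chains (a) and (b) partition the unprotected arcs into $Q\le m$ *couples*. Put budget $1$ on each $\ell(v,\varphi_v)$. Put budget $1$ on $e_{j\sigma v}$ if $\sigma_v\ne\varphi_v$, and on $\bar e_{j\sigma v}$ otherwise. This meets every chain of positive deficit, so $\mathsf{OPT}\le Q$.

**Decoding an output.** Fix an $L$-Lipschitz expert with output $\mathbf y(\omega)$. Put $\chi_v=1$ if $y_{\ell(v,1)}>y_{\ell(v,0)}$, and $\chi_v=0$ otherwise. Call $|y_{\ell(v,1)}-y_{\ell(v,0)}|$ the *margin* of $v$. Define $z(\omega)=\chi+\varphi\in\mathbb F_2^n$.

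Suppose $\mathbf y$ $\varepsilon$-solves the condition, with witness $\mathbf x$ and $\varepsilon\le1/4$. Call an arc *large* if $x_e\ge1/(2k)$. Every chain of deficit $1$ contains a large unprotected arc, and every couple costs at least $1-\varepsilon$.

A couple with two large arcs costs at least $1-\varepsilon+\lambda$ for a constant $\lambda>0$. For integer budgets we may take $\lambda=1$. For real budgets we may take $\lambda=(2-2^{1/p})/(2k)$, because $x+x'-\|(x,x')\|_p$ is nondecreasing in both variables. Since $\|\mathbf x\|_1\le Q+\varepsilon m$, at most $2\varepsilon m/\lambda$ couples have two large arcs.

Call $v$ *reliable* if its couple (a) has just one large arc, and $\mathbf x$ and $\mathbf y$ differ by at most $1/8$ in total on that couple. All but $C\varepsilon n$ elements are reliable. For reliable $v$, the two budgets differ by at least $1/4$. So its margin is at least $1/8$, and its large arc is $\ell(v,\chi_v)$.

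Consider a row $j$ whose elements are all reliable and satisfy $|\omega_v|\ge\delta$, and none of whose couples (b) has two large arcs. We claim that $(Hz)_j=0$. Otherwise chain (d) with $\sigma=\chi|_{S_j}$ has deficit $1$. Some $e_{j\sigma v}$ is then large, so $\bar e_{j\sigma v}$ is not. By chain (c), $\ell(v,1-\chi_v)$ is large, a contradiction.

Let $A$ be the Borel set of all $\omega$ with no zero coordinate such that:

1. at most $\delta n$ coordinates have $|\omega_v|<\delta$;
2. at most $\alpha n/4$ elements have margin below $1/8$;
3. $|Hz(\omega)|\le\alpha n/4$.

Under property 1, success gives $|Hz|\le C(\varepsilon+\delta)n$ by the claim. Choose $\delta\le\alpha/4$ and $\varepsilon$ small enough. Then success and property 1 imply $\omega\in A$, outside a null set. Since $\Pr[|\omega_v|<\delta]\le0.8\,\delta$, property 1 fails with probability $e^{-\Omega(n)}$. It remains to bound $\Pr[A]$.

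**Separated pieces.** On $Z=\{z:|Hz|\le\alpha n/4\}$, write $z\sim z'$ if $|z+z'|\le\alpha n$. By F3, this forces $|z+z'|\le\alpha n/2$, so $\sim$ is an equivalence relation. Every nonzero word of $\mathcal U$ has weight above $\alpha n$. Hence $\mathcal U$ acts freely on the equivalence classes by translation.

Choose one class from each orbit. Let $A_0$ consist of those $\omega\in A$ for which $z(\omega)$ lies in a chosen class. The set $A$ is invariant under $\mathcal U$, and $z(u\cdot\omega)=z(\omega)+u$ on $A$. So the sets $u\cdot A_0$ partition $A$.

Suppose $\omega,\omega'\in A$ and $\|\omega-\omega'\|_2\le\tau\sqrt n/L$. By property 1, their vectors $\varphi$ differ in at most $\delta n+\tau^2n/\delta^2$ places. Their outputs are at distance at most $C\tau\sqrt n/\delta$. By property 2, their vectors $\chi$ differ in at most $\alpha n/4+128(C\tau/\delta)^2n$ places. For a small constant $\tau>0$, it follows that $z(\omega)\sim z(\omega')$. Distinct pieces $u\cdot A_0$ are therefore at least $\tau\sqrt n/L$ apart.

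**Isoperimetry.** Put $t=\tau\sqrt n/(2L)$, and define $a$ by $\Phi(-a)=1/|\mathcal U|$. Since $|\mathcal U|\ge2^{n/2}$, we have $a\ge\sqrt n/2$ for large $n$.

The open $t$-neighborhoods of the pieces are disjoint and have equal measure. Each thus has measure at most $\Phi(-a)$. By F4,

$$\Pr[A_0]\le\Phi(-a-t)=\int_a^\infty\frac{e^{-(u+t)^2/2}}{\sqrt{2\pi}}\,du\le e^{-at}\,\Phi(-a).$$

Multiplying by $|\mathcal U|$ gives $\Pr[A]\le e^{-\tau n/(4L)}$. As $m=\Theta(n)$ and $L\ge1$, the expert succeeds with probability at most $2e^{-\eta m/L}$ for a constant $\eta>0$. A mixture that solves every condition therefore has at least $\frac12e^{\eta m/L}$ experts. ∎

### A.6 Proof of Corollary 4

Put $\zeta=\varepsilon\sqrt m/(2L)$. The latent ball has a $\zeta$-net of size at most $\max\{1,3R/\zeta\}^d$. Moving $\mathbf z$ by at most $\zeta$ moves the output by at most $L\zeta\sqrt m=\varepsilon m/2$ in $\ell_1$. So if some latent vector $(\varepsilon/2)$-solves the condition, some net point $\varepsilon$-solves it. Each decoder at each net point is an $L$-Lipschitz expert. Apply Theorem 3 and a union bound. ∎
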